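\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem*{modelC}{Model C}
\newtheorem*{modelH}{Model H}
\newcommand{\EE}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Corr}{\operatorname{Corr}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\cH}{\mathcal H}
\newcommand{\T}{^\intercal}
\newcommand{\eps}{\varepsilon}

\title{Resummed Plefka Expansions on High-Dimensional Lattices\\ and the Fully Frustrated Ising Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Summing the simple cycles of the Plefka--Georges--Yedidia expansion gives the log-determinant free entropy behind adaptive TAP and expectation consistency. This summation was invented for a model without disorder, the fully frustrated Ising model in infinite dimension. We justify it non-perturbatively for deterministic Ising couplings of bounded operator norm that are spread over many weak cuts, as nearest-neighbour couplings of size $O(d^{-1/2})$ are in dimension $d\to\infty$. For such couplings the maximum of the functional is an asymptotic upper bound on the free entropy, at every temperature and in every field. Conversely, every point satisfying an explicit stability condition is realized by a law on the spins. When the local spectral measures agree asymptotically, the zero-field bound becomes a scalar $\mathcal R$-transform formula. It is exact if the paramagnet is a maximizer, or if the ground state attains the spectral bound. This determines the limiting free entropy of the fully frustrated model on the hypercube and on $\mathbb Z^d$, at all temperatures along $d=4^r$, and along all $d$ down to the transition. The limit along $d=4^r$ has a first-order transition, as Yedidia and Georges predicted in 1990. The main tool is a dimension-free second-order formula for the information needed to correlate two pure states.
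\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background and earlier work}

Naive mean-field theory gives the free entropy of $N$ Ising spins whenever the couplings satisfy $\Tr J^2=o(N)$ \cite{BM17,JKR19,Eld20}. Frustrated models typically have $\Tr J^2$ of order $N$, and a reaction term is then needed. Plefka's expansion at fixed magnetizations \cite{Ple82,GY91} produces this term as a series. For independent couplings the series stops at second order. For correlated couplings it does not stop.

Yedidia and Georges \cite{YG90} met this difficulty in the fully frustrated model of \cite{DPTV79}, a hypercubic lattice on which every plaquette is frustrated. They summed infinitely many diagrams and, under unproved assumptions, found a first-order transition in infinite dimension. Parisi and Potters \cite{PP95} developed the summation for orthogonal couplings, and Opper and Winther \cite{OW01,OW05} turned it into an inference method. Maillard, Foini, Lage Castellanos, Krzakala, M\'ezard and Zdeborov\'a \cite{MFL19} showed that these schemes all keep the same diagrams, the simple cycles, whose sum is an integrated $\mathcal R$-transform. They asked when the result is exact, and conjectured that it is for rotationally invariant couplings at high temperature.

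Rigorous answers for Ising spins have relied on randomness. For Gaussian couplings there are TAP representations \cite{CPS23} and a TAP upper bound \cite{Bel22}. For Haar eigenvectors the free entropy is known at high temperature \cite{BS16,FW21,FMWW26}, and a formula at all temperatures is given in \cite{OAI26}. For spherical spins, where the couplings can be diagonalized, a TAP formula holds for general matrices \cite{BBF26}. Universality theorems for deterministic or semi-random matrices describe finitely many steps of an iterative algorithm \cite{DLS23,GJKP26}.

These results do not locate the transition of a deterministic Ising model. Nor can one simply replace such a model by a random one with the same spectrum, because deterministic couplings may have crystalline states that random ones lack \cite{MPR94,MPR95}. We show here that on high-dimensional lattices the resummed functional controls all competing states. To our knowledge, this gives the first rigorous solution, through its transition, of a deterministic mean-field Ising model whose reaction term does not vanish.

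Our method borrows several ideas. Decomposing a measure at small entropy cost is the basis of \cite{Aus19,JKR19,Eld20}. Our small random tilts are a discrete form of stochastic localization \cite{Eld13,CE22}, and driving two localizations by related noises is in the spirit of \cite{EM20}. The new point is to compute the information between two weakly coupled halves of the system with the sharp constant, uniformly in their size.

\subsection{Organization of the paper and summary of the results}

We work with the following class of deterministic matrices. Throughout, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms, and $\langle A,B\rangle=\Tr A\T B$.

\begin{modelC}[Couplings spread over weak cuts]
A set $V$ of $N$ sites carries $D$ \emph{cuts} $z_1,\dots,z_D:V\to\{0,1\}$, and any two sites are separated by some cut. For a symmetric matrix $J$, let $J^{(k)}$ be its block with rows in $\{z_k=0\}$ and columns in $\{z_k=1\}$. We call $J$ \emph{$K$-spread} if
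\[
\|J\|\le K,\qquad \|J^{(k)}\|\le K/\sqrt D\quad\text{for all }k .
\]
\end{modelC}

All limits, and the notation $o(N)$, refer to sequences with $K\ge1$ fixed and $D\to\infty$.

\begin{modelH}[Homogeneous couplings]
The matrix $J$ is $K$-spread with zero diagonal, and $\lambda_{\max}(J)\to\omega>0$. The spectral measures $\rho_i$ of $J$ at the sites, defined by $\int\lambda^p\rho_i(d\lambda)=(J^p)_{ii}$, satisfy $\sum_iW_1(\rho_i,\rho)=o(N)$ for a fixed law $\rho$. Here $W_1$ is the Wasserstein distance.
\end{modelH}

\paragraph{Examples}
Take $V=\{0,\dots,\ell-1\}^d$ with $\ell$ fixed, and the $(\ell-1)d$ cuts by coordinate hyperplanes. Each cut crosses a matching. Model C therefore contains all nearest-neighbour couplings of size $O(d^{-1/2})$ and bounded operator norm, whatever their signs. The fully frustrated couplings belong to Model H, with $\rho=\frac12(\delta_{-1}+\delta_1)$. Dense couplings, such as those of the sine model \cite{MPR94}, are not covered.

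\medskip
The paper proceeds as follows.
\begin{itemize}
\item \textbf{The resummed functional.} Sec.~\ref{sec:general} states an upper bound valid for all of Model C (Theorem~\ref{thm:upper}), and a converse for stable points (Theorem~\ref{thm:lower}).
\item \textbf{Homogeneous and fully frustrated couplings.} Sec.~\ref{sec:homog} derives the $\mathcal R$-transform formula for Model H (Theorem~\ref{thm:homog}). It then solves the fully frustrated model (Theorem~\ref{thm:ff}). Below the transition temperature we need ground states attaining the spectral bound, which we have for $d=4^r$. For general $d$ our formula is there proved only as an upper bound.
\item \textbf{Summation over the cuts.} Sec.~\ref{sec:cuts} proves Theorems~\ref{thm:upper} and~\ref{thm:lower} by treating one cut at a time.
\item \textbf{Weak coupling of two pure states.} Sec.~\ref{sec:weak} proves the estimate used at each cut (Theorem~\ref{thm:weak}).
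\end{itemize}

\section{The resummed Plefka functional}\label{sec:general}

\subsection{An upper bound at every temperature}

For a law $\mu$ on $\{\pm1\}^V$, write $H(\mu)$, $m(\mu)$ and $C(\mu)$ for its entropy, mean and covariance. Let $s(m)$ be the entropy of one spin of mean $m$, and set
\[
\sigma(m)=s(m)-\tfrac12\log(1-m^2),\qquad\text{so that}\qquad \sigma''(m)=\frac{2m^2}{(1-m^2)^2}.
\]
A pair $(m,C)$ is \emph{admissible} if $C\succ0$ and $C_{ii}=1-m_i^2$ for all $i$. With $\Corr C$ the correlation matrix of $C$, define
\begin{align*}
\mathcal S(m,C)&=\sum_is(m_i)+\tfrac12\log\det\Corr C=\sum_i\sigma(m_i)+\tfrac12\log\det C,\\
\Phi(m,C)&=\mathcal S(m,C)+h\cdot m+\tfrac12m\T Jm+\tfrac12\Tr JC .
\end{align*}
Maximizing $\Phi$ over $C$ gives the adaptive TAP free entropy, which is identified in \cite{MFL19} with the sum of the simple cycles.

\begin{theorem}[Upper bound]\label{thm:upper}
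For all $K\ge1$ and $\eps>0$ there are $L$ and $D_0$ such that, for $D\ge D_0$, every $K$-spread $J$ and every $h\in\mathbb R^V$ satisfy
\[
\log\sum_{x\in\{\pm1\}^V}e^{\frac12x\T Jx+h\cdot x}\le\sup\big\{\Phi(m,C):(m,C)\text{ admissible},\ \|C\|\le L\big\}+\eps N .
\]
\end{theorem}

The inverse temperature is absorbed in $K$, which is arbitrary.

\subsection{Realization of stable points}

Fix a vector $m$ and a matrix $Q\succ0$. For $B\subset V$ and an admissible pair $(m',C')$ on $B$, put $\delta=m'-m_B$ and
\[
\Xi_B(m',C')=\KL\big(\mathcal N(m',C')\,\|\,\mathcal N(m_B,Q_B)\big)-\sum_{i\in B}\big[\sigma(m_i')-\sigma(m_i)\big],
\]
where $m_B$ and $Q_B$ are the restrictions to $B$.

\begin{definition}
A sequence $(m,Q)$ is \emph{stable} if the following two conditions hold.
\begin{enumerate}
\item $Q$ is $K$-spread, $Q\succeq K^{-1}$, $1-m_i^2\ge K^{-1}$ for all $i$, and $\sum_i|Q_{ii}-1+m_i^2|=o(N)$.
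\item There are a fixed $c_0>0$, numbers $a_i$, and numbers $e_i\ge0$ with $\sum_ie_i=o(N)$, such that for all $B$ and all admissible $(m',C')$ on $B$,
\begin{equation}\label{eq:stable}
\Xi_B(m',C')\ge\sum_{i\in B}\big(a_i\delta_i+c_0\delta_i^2-e_i\big).
\end{equation}
\end{enumerate}
\end{definition}

\begin{theorem}[Realization]\label{thm:lower}
If $(m,Q)$ is stable, there are laws $\mu$ on $\{\pm1\}^V$ with $m(\mu)=m$, $\|C(\mu)-Q\|_1=o(N)$ and
\[
H(\mu)\ge\sum_i\sigma(m_i)+\tfrac12\log\det Q-o(N).
\]
\end{theorem}

Both theorems are proved in Sec.~\ref{sec:cuts}. We first draw their consequences.

\section{Homogeneous and fully frustrated couplings}\label{sec:homog}

\subsection{The $\mathcal R$-transform formula}

In Model H the law $\rho$ has mean zero and is supported in $[-K,\omega]$. Put $\mathcal L(z)=\int\log(z-\lambda)\rho(d\lambda)$ and
\[
G(t)=\tfrac12\inf_{z>\omega}\big[tz-\mathcal L(z)-\log t-1\big]\quad(t>0),\qquad G(0)=0 .
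\]
Let $t_c=\mathcal L'(\omega+)\in(0,\infty]$. For $t<t_c$ the minimizer $z(t)$ solves $\mathcal L'(z)=t$, and for $t\ge t_c$ we have $z(t)=\omega$. Thus $G'=R/2$ with $R(t)=z(t)-1/t\in[0,\omega]$. Below $t_c$, the function $R$ is the $\mathcal R$-transform of $\rho$. Define
\[
\psi_\beta(m)=s(m)+\tfrac12\beta\omega m^2+G\big(\beta(1-m^2)\big),\qquad f(\beta)=\max_{|m|\le1}\psi_\beta(m),
\]
and let $Z(\beta)=\sum_xe^{\beta x\T Jx/2}$.

\begin{theorem}\label{thm:homog}
In Model H, let $e_*=\liminf\max_xx\T Jx/N$, the maximum being over $\{\pm1\}^V$. For every $\beta>0$ and every maximizer $m_*$ of $\psi_\beta$,
\[
f(\beta)-\tfrac12\beta(\omega-e_*)m_*^2\le\liminf\tfrac1N\log Z(\beta)\le\limsup\tfrac1N\log Z(\beta)\le f(\beta).
\]
In particular $\frac1N\log Z(\beta)\to f(\beta)$ if $0$ maximizes $\psi_\beta$, and this holds for all $\beta$ if $e_*=\omega$.
\end{theorem}

We need two lemmas. The first removes the usual assumption that the variances are uniform.

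\begin{lemma}\label{lem:GT}
If $z_i>\lambda_{\max}(J)$ for all $i$, then $\log\det(\Diag(z)-J)\ge\sum_i\int\log(z_i-\lambda)\rho_i(d\lambda)$. Equality holds when all $z_i$ are equal.
\end{lemma}

\begin{proof}
The Golden--Thompson inequality gives $\Tr e^{-u(\Diag(z)-J)}\le\sum_ie^{-uz_i}(e^{uJ})_{ii}$. Insert this in the formula $\log x=\int_0^\infty(e^{-u}-e^{-ux})\,du/u$.
\end{proof}

\begin{lemma}\label{lem:scalar}
Let $m_*$ maximize $\psi_\beta$, and put $v=1-m_*^2$. Then $v>0$ and $\beta v\le t_c$. For each $\beta_1\in(0,\beta)$ there are $a\in\mathbb R$ and $c_0>0$ such that
\[
\psi_{\beta_1}(m)\le\psi_{\beta_1}(m_*)+a(m-m_*)-c_0(m-m_*)^2\qquad\text{for }|m|\le1 .
\]
\end{lemma}

\begin{proof}
Since $s$ has infinite slope at $\pm1$ and $G'$ is bounded, $v>0$. Where $\beta(1-m^2)>t_c$, the function $\psi_\beta$ equals $\sigma$ plus a constant, so it is strictly convex there. Hence $\beta v\le t_c$.

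Let $\chi=(tR)'$. It equals $\omega$ for $t>t_c$, while for $t<t_c$,
\[
\chi(t)=\frac{\int\lambda\,(z(t)-\lambda)^{-2}\rho(d\lambda)}{\int(z(t)-\lambda)^{-2}\rho(d\lambda)}<\omega .
\]
As $z$ decreases the weights move towards larger $\lambda$, so $\chi$ is nondecreasing. We have
\begin{equation}\label{eq:mixed}
\partial_m\partial_\beta\psi_\beta(m)=m\big[\omega-\chi(\beta(1-m^2))\big].
\end{equation}
Thus $\partial_\beta\psi_{\beta'}$ is convex in $m$ for every $\beta'$. For $\beta'\in[\beta_1,(\beta_1+\beta)/2]$ it is uniformly strongly convex near $m_*$. After integration in $\beta'$, the difference $\psi_\beta-\psi_{\beta_1}$ exceeds a tangent at $m_*$ by at least $c_0(m-m_*)^2$ on $[-1,1]$. We conclude using $\psi_\beta(m)\le\psi_\beta(m_*)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:homog}]
Choose $\gamma\to0$ so slowly that $\gamma\ge2|\lambda_{\max}(J)-\omega|$ and the numbers $r_i=\gamma+2W_1(\rho_i,\rho)/\gamma$ have sum $o(N)$. For all $z\ge\omega+\gamma$,
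\begin{equation}\label{eq:local}
\Big|\int\log(z-\lambda)\rho_i(d\lambda)-\mathcal L(z)\Big|\le r_i .
\end{equation}
We also use, for positive definite $n\times n$ matrices,
\begin{equation}\label{eq:logdet}
\log\det C\le\Tr MC-n-\log\det M .
\end{equation}

\emph{Upper bound.} Let $(m,C)$ be admissible, $v_i=1-m_i^2$ and $z_i=z(\beta v_i)+\gamma$. Apply eq.~\eqref{eq:logdet} with $M=\beta(\Diag(z)-J)$. By Lemma~\ref{lem:GT} and eq.~\eqref{eq:local},
\[
\tfrac\beta2\Tr JC+\tfrac12\log\det\Corr C\le\sum_iG(\beta v_i)+o(N),
\]
uniformly in $(m,C)$. Moreover $m\T Jm\le\omega|m|^2+o(N)$. Theorem~\ref{thm:upper} gives $\log Z(\beta)\le Nf(\beta)+o(N)$.

\emph{Lower bound.} Let $x^*$ maximize $x\T Jx$, and fix $\beta_1<\beta$. Put $t=\beta_1v<t_c$, $\zeta=z(t)>\omega$, and
\[
m=m_*x^*,\qquad Q=\beta_1^{-1}(\zeta-J)^{-1}.
\]
The first stability condition holds, for a larger $K$, by eq.~\eqref{eq:inverse} and because $\mathcal L'(\zeta)=\beta_1v$.

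For the second, take $(m',C')$ admissible on $B$ and write $v_i'=1-m_i'^2$. Set $z_i=z(\beta_1v_i')+\gamma$ on $B$ and $z_i=\zeta$ elsewhere. Let $\Lambda=\beta_1\Diag(z_i-\zeta)$. The matrix $Q_B^{-1}+\Lambda_B$ is a Schur complement of $Q^{-1}+\Lambda\succ0$, so eq.~\eqref{eq:logdet} applies to it and gives
\[
2\KL\big(\mathcal N(m',C')\|\mathcal N(m_B,Q_B)\big)\ge\log\frac{\det(\Diag(z)-J)}{\det(\zeta-J)}-\sum_{i\in B}\beta_1(z_i-\zeta)v_i'+\beta_1\big(\zeta-\lambda_{\max}(J)\big)|\delta|^2 .
\]
Use Lemma~\ref{lem:GT}, in which the sites outside $B$ cancel, and then eq.~\eqref{eq:local}. Since $v_i'-v=-2m_i\delta_i-\delta_i^2$, we find
\[
\Xi_B(m',C')\ge\sum_{i\in B}\Big[s(m_i)+G(\beta_1v)-s(m_i')-G(\beta_1v_i')-\beta_1\zeta m_i\delta_i-\tfrac12\beta_1\omega\delta_i^2-O(r_i)\Big].
\]
Up to $O(r_i)$ and a term linear in $\delta_i$, the bracket is $\psi_{\beta_1}(m_i)-\psi_{\beta_1}(m_i')$. As $\psi_{\beta_1}$ is even, Lemma~\ref{lem:scalar} proves eq.~\eqref{eq:stable}.

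Insert the law given by Theorem~\ref{thm:lower} in the Gibbs variational principle. We have $\frac1N\log\det Q\to-\log\beta_1-\mathcal L(\zeta)$ and $\frac1N\Tr JQ\to tR(t)/\beta_1$. Therefore
\[
\liminf\tfrac1N\log Z(\beta)\ge s(m_*)+G(t)+\tfrac12\beta e_*m_*^2+\tfrac12(\beta/\beta_1-1)\,tR(t).
\]
Let $\beta_1\uparrow\beta$.
\end{proof}

\subsection{Application to the fully frustrated model}

Give the edge $\{u,u+\mathbf e_k\}$ of $\mathbb Z^d$ the sign $(-1)^{u_1+\dots+u_{k-1}}$, and let $\Gamma$ be the signed adjacency matrix. The product of the signs around every plaquette is $-1$. On a box, any two signings with this property are gauge equivalent. We consider two models:
\begin{itemize}
\item the hypercube $\{0,1\}^d$ with $J=\Gamma/\sqrt d$, for which we set $\omega=1$;
\item the infinite lattice $\mathbb Z^d$ with $J=\Gamma/\sqrt{2d}$, for which we set $\omega=\sqrt2$.
\end{itemize}
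Let $p_d(\beta)$ be the free entropy per site. For $\mathbb Z^d$ it is defined by the infinite-volume limit. Put
\begin{align*}
g(t)&=\frac14\Big[\sqrt{1+4t^2}-1-\log\frac{1+\sqrt{1+4t^2}}2\Big],\\
f_\omega(\beta)&=\max_{|m|\le1}\Big\{s(m)+\tfrac12\beta\omega m^2+g\big(\beta(1-m^2)\big)\Big\}.
\end{align*}

\begin{theorem}\label{thm:ff}
For each of the two models there is $\beta_c\in(0,\infty)$ such that:
\begin{enumerate}
\item[(i)] $\limsup_{d\to\infty}p_d(\beta)\le f_\omega(\beta)$ for every $\beta>0$;
\item[(ii)] $\lim_{d\to\infty}p_d(\beta)=f_\omega(\beta)=\log2+g(\beta)$ for $0<\beta\le\beta_c$;
\item[(iii)] $\lim_{r\to\infty}p_{4^r}(\beta)=f_\omega(\beta)$ for every $\beta>0$;
\item[(iv)] $f_\omega'(\beta_c+)>f_\omega'(\beta_c-)$.
\end{enumerate}
For $\mathbb Z^d$ one has $\beta_c<\sqrt2$, which is the point where the paramagnet becomes linearly unstable.
\end{theorem}

Numerically, $\beta_c\approx5.6$ for the hypercube. The high-temperature expression $\log2+g(\beta)$ is analytic on the whole positive axis and gives no sign of this transition.

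\begin{proof}
\emph{The scalar problem.} In this proof $\psi_\beta$ denotes the function maximized in $f_\omega$. Here $R(t)=2t/(1+\sqrt{1+4t^2})$ and $\chi(t)=2t/\sqrt{1+4t^2}<1$. By eq.~\eqref{eq:mixed}, $\psi_\beta(m)-\psi_\beta(0)$ has a strictly positive $\beta$-derivative when $m\ne0$. Let $\beta_c$ be the supremum of the $\beta$ for which $0$ is a maximizer. It is positive because $\psi_\beta$ is concave for small $\beta$. For $\beta<\beta_c$, zero is the only maximizer. A computation gives
\[
\psi_\beta''(0)=\frac{\omega R(\beta)-1}{1-R(\beta)^2}.
\]
If $\omega=1$ this is always negative, and $\beta_c<\infty$ because $\beta/2-g(\beta)\to\infty$. If $\omega=\sqrt2$ it is negative exactly when $\beta<\sqrt2$. At $\beta=\sqrt2$, with $q=m^2$,
\[
s(m)=\log2-\frac q2-\frac{q^2}{12}-\frac{q^3}{30}+O(q^4),\qquad g\big(\sqrt2(1-q)\big)=g(\sqrt2)-\frac q2+\frac{q^2}{12}+\frac{7q^3}{162}+O(q^4).
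\]
So $\psi_{\sqrt2}(m)-\psi_{\sqrt2}(0)=\frac4{405}m^6+O(m^8)$, and $\beta_c<\sqrt2$.

In both cases $\psi_{\beta_c}''(0)<0$. The maximizers therefore stay away from $0$ as $\beta\downarrow\beta_c$, and $\psi_{\beta_c}$ has a maximizer $m_c\ne0$. Then $f_\omega'(\beta_c+)\ge\partial_\beta\psi_{\beta_c}(m_c)>\partial_\beta\psi_{\beta_c}(0)=f_\omega'(\beta_c-)$, which is (iv).

\emph{Boxes belong to Model H.} On $\{0,\dots,\ell-1\}^d$ with $\ell$ even, let $J=\Gamma/\sqrt{2d(1-1/\ell)}$. The parts of $\Gamma$ in different directions anticommute. Hence $\Gamma^2=\sum_kP_k^2$, where $P_k$ is the adjacency matrix of the path in coordinate $k$. The spectral measure of $\Gamma^2$ at a site is thus the law of a sum of $d$ independent variables in $[0,4]$, and its mean is the degree of the site. For all but $o(N)$ sites this degree is $(1+o(1))\,2d(1-1/\ell)$. Since the box is bipartite, each $\rho_i$ is symmetric. So Model H holds with
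\[
\rho=\tfrac12(\delta_{-1}+\delta_1),\qquad\omega_\ell=\frac{2\cos(\pi/(\ell+1))}{\sqrt{2(1-1/\ell)}} .
\]
Here $G\ge g$, with equality up to $t_c$. By Lemma~\ref{lem:scalar}, the function $f$ of Theorem~\ref{thm:homog} is $f_{\omega_\ell}$, and its maximizers are maximizers for $f_{\omega_\ell}$.

\emph{Ground states for $d=4^r$.} Configurations of this kind are known, see \cite{DPTV79,BHN95}. We give a short construction of $x\in\{\pm1\}^{\{0,1\}^d}$ with $\Gamma x=\sqrt d\,x$. By gauge equivalence, this is the same as a fully frustrated signing whose signs sum to $\sqrt d$ at each vertex.

For $d=4$ let $y(u)=(-1)^{u_1u_3+u_1}$. The four terms of $(\Gamma y)(u)$ have product $-1$, so $|\Gamma y|=2$ everywhere. Take $x=y$ on odd vertices and $x=\Gamma y/2$ on even ones. Since $\Gamma^2=4$, we get $\Gamma x=2x$.

Next, suppose that $\varsigma$ and $\varsigma'$ are such signings in dimensions $a$ and $b$. Write a vertex in dimension $ab$ as $u=(u^1,\dots,u^b)$, and let $\bar u\in\{0,1\}^b$ list the parities of the $u^j$. Give the edge in direction $k$ of block $j$ the sign $\varsigma(u^j,k)\,\varsigma'(\bar u,j)$. A plaquette inside one block is frustrated by $\varsigma$, and a plaquette across two blocks by $\varsigma'$. The vertex sums are $\sqrt{ab}$.

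Repeating $x$ periodically in the box covers each hypercube edge $(\ell-1)(\ell/2)^{d-1}$ times. This gives $e_*\ge\sqrt{2(1-1/\ell)}$ along $d=4^r$.

\emph{Conclusion.} For the hypercube $\ell=2$ and $\omega_2=1$, so (i)--(iii) follow from Theorem~\ref{thm:homog}. For $\mathbb Z^d$, let $p_{d,\ell}$ be the free entropy per site of the box, and $\theta=\sqrt{1-1/\ell}$. Then
\[
p_{d,\ell}(\theta\beta)\le p_d(\beta)\le p_{d,\ell}(\beta/\theta).
\]
The first inequality is Jensen's, applied to the bonds between the boxes of a tiling. The second is H\"older's, since a bond lies inside a box for a fraction $\theta^2$ of the translates of the tiling. Let $d\to\infty$ and then $\ell\to\infty$, so that $\omega_\ell\to\sqrt2$. The gap $(\omega_\ell-e_*)m_*^2$ tends to zero along $d=4^r$. It also tends to zero along all $d$ when $\beta<\beta_c$, because then $m_*\to0$. Monotonicity in $\beta$ extends (ii) to $\beta_c$.
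\end{proof}

\section{Summation over the cuts}\label{sec:cuts}

A constant $c$ with subscripts depends only on those subscripts and may change from line to line. For a symmetric matrix $X$ let
\[
\cH(X)=\min\big\{\|X_1\|_F^2+\|X_2\|_1:X=X_1+X_2\big\}.
\]
Its elementary properties are collected in Appendix~\ref{app}.

\subsection{Pure states}

Let $L\ge1$ and $0<\kappa\le1$. A law $\nu$ on a cube is \emph{$(L,\kappa)$-pure} if every law $\mu$ satisfies
\begin{equation}\label{eq:pure}
\KL(\mu\|\nu)\ge\frac{|m(\mu)-m(\nu)|^2}{2L}+\frac{\kappa}{4(1+L)^2}\,\cH\big(C(\mu)-C(\nu)\big).
\end{equation}
Purity passes to marginals, as one sees by extending $\mu$ with the conditional law of $\nu$.

If eq.~\eqref{eq:pure} holds with its first term alone, we call $\nu$ \emph{$L$-subgaussian}. This is equivalent to $\log\EE\,e^{u\cdot(x-m)}\le L|u|^2/2$ for all $u$, and it implies $C(\nu)\preceq L$.

For a law $\pi$ of a pair $(x,y)$, write $I(\pi)$ for the mutual information, and $C_0,C_1,C_{01}$ for the blocks of the covariance. If $y$ is $M$-subgaussian and $C_0\preceq M'$, then
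\begin{equation}\label{eq:crude}
I(\pi)\ge\frac{\EE\,|\EE[y|x]-\EE y|^2}{2M}\ge\frac{\|C_{01}\|_F^2}{2MM'} .
\end{equation}
The second inequality compares the conditional mean with linear regression.

Pure states are selected by the small penalty
\[
U(C)=\frac{\Tr C}{2L}+\kappa\log\det(1+C)\in\big[0,(L^{-1}+\kappa)N\big].
\]

\begin{lemma}\label{lem:pure}
Every maximizer $\nu$ of $\mathcal F(\nu)=H(\nu)+\EE_\nu[\frac12x\T Jx+h\cdot x]-U(C(\nu))$ has full support and is $(L,\kappa)$-pure.
\end{lemma}

\begin{proof}
The support is full because the entropy has infinite slope at the boundary of the simplex. So the derivative of $\mathcal F$ at $\nu$ vanishes. Let $C=C(\nu)$, $C'=C(\mu)$, $\delta=m(\mu)-m(\nu)$ and $P=\nabla U(C)\succeq1/(2L)$. The derivative of the covariance in the direction $\mu-\nu$ is $C'+\delta\delta\T-C$. Therefore
\[
0\le\mathcal F(\nu)-\mathcal F(\mu)=\KL(\mu\|\nu)-\delta\T P\delta-\big[U(C)+\langle P,C'-C\rangle-U(C')\big].
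\]
The bracket is $\kappa\,\mathcal B(1+C',1+C)$, which is bounded below in eq.~\eqref{eq:H2}.
\end{proof}

The next theorem is the core of the paper. Its proof is deferred to Sec.~\ref{sec:weak}.

\begin{theorem}[Weak coupling]\label{thm:weak}
Let $\nu_0,\nu_1$ be $(L,\kappa)$-pure laws on cubes of total dimension $n$, with covariances $C_0,C_1$. Let $\|A\|\le\tau$ with $0<\tau\le1$, and put $q(A)=\Tr(A\T C_0AC_1)$.
\begin{enumerate}
\item[(a)] For every coupling $\pi$ of $\nu_0$ and $\nu_1$ there is a matrix $P$ with $\|P\|\le c_L\tau$ and
\[
\langle A,C_{01}\rangle-I(\pi)+c_L^{-1}\|C_{01}-P\|_F^2\le\tfrac12q(A)+c_{L,\kappa}\tau^{5/2}n .
\]
\item[(b)] Some coupling satisfies $\langle A,C_{01}\rangle-I(\pi)\ge\frac12q(A)-c_{L,\kappa}\tau^{5/2}n$.
\end{enumerate}
\end{theorem}

We shall use it with $\tau$ of order $b:=D^{-1/2}$. The errors from the $D$ cuts then add up to $O(D^{-1/4}N)$.

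The \emph{blocks of level $k$} are the nonempty level sets of $(z_1,\dots,z_k)$. Level $0$ consists of $V$, and level $D$ of the single sites. The cut $z_k$ splits a block $B$ of level $k-1$ into $B_0$ and $B_1$. If one of these is empty, the statements below about the split are trivial.

\subsection{The entropy of a pure state}

\begin{proposition}\label{prop:entropy}
Given $K,L\ge1$ and $\eps>0$, the following holds for all small enough $\kappa$ and all $D\ge D_0(K,L,\eps,\kappa)$. Let $J$ be $K$-spread, let $h$ be arbitrary, and let $\nu$ maximize $\mathcal F$, with mean $m$ and covariance $C$. Then there is an admissible pair $(m,C')$ with
\[
\|C'\|\le L+1,\qquad\|C'-C\|_1\le\eps N,\qquad H(\nu)\le\mathcal S(m,C')+\eps N .
\]
\end{proposition}

\begin{proof}
\emph{Correlations across a cut are small in most directions.} View $\nu$ as a coupling of its marginals on the two sides of $z_k$. Let $\tilde C$ be $C$ with the two cross blocks set to zero. By concavity, and since $(1+\tilde C)^{-1}$ is block diagonal,
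\[
\log\frac{\det(1+\tilde C)}{\det(1+C)}\le\big\langle(1+C)^{-1}-(1+\tilde C)^{-1},\tilde C-C\big\rangle\le2\|C^{(k)}\|_F^2 .
\]
By Fischer's inequality, any coupling $\pi$ of the same marginals has $U(C(\pi))\le U(\tilde C)$. So $\mathcal F(\nu)\ge\mathcal F(\pi)$ yields
\begin{equation}\label{eq:optimal}
\langle J^{(k)},C^{(k)}\rangle-I(\nu)+2\kappa\|C^{(k)}\|_F^2\ge\langle J^{(k)},C_{01}(\pi)\rangle-I(\pi).
\end{equation}
Assume $\kappa\le1/(8L^2)$. Taking the product coupling and using eq.~\eqref{eq:crude}, we get $\|C^{(k)}\|_F\le4L^2Kb\sqrt N$. Now apply Theorem~\ref{thm:weak}(a) to the left side of eq.~\eqref{eq:optimal}, and (b) to the right side. We obtain
\begin{equation}\label{eq:split}
C^{(k)}=P+X,\qquad\|P\|\le c_{K,L}\,b,\qquad\|X\|_F^2\le\big(c_{K,L}\,\kappa b^2+c_{K,L,\kappa}\,b^{5/2}\big)N .
\end{equation}

\emph{One block.} Fix $\eta\in(0,1)$ and a block $B$ of level $k-1$. Let $P_B,X_B$ be the $B_0\times B_1$ submatrices of $P,X$. Then $\sum_B\|X_B\|_F^2\le\|X\|_F^2$. Put
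\[
W_a=(C_{B_a}+\eta)^{-1/2},\qquad Y=W_0(P_B+X_B)W_1,\qquad Y'=W_0P_BW_1 .
\]
Let $I_B$ be the mutual information between the spins of $B_0$ and those of $B_1$. Apply Theorem~\ref{thm:weak}(a) with $A=W_0Y'W_1$. Here $\|A\|\le c_{K,L,\eta}b$ and $q(A)\le\|Y'\|_F^2$, so
\[
I_B\ge\tfrac12\|Y\|_F^2-\tfrac12\|Y-Y'\|_F^2-c_{K,L,\eta,\kappa}\,b^{5/2}|B| .
\]
The Gaussian counterpart of $I_B$ is
\[
\phi_B=\frac12\log\frac{\det(C_{B_0}+\eta)\det(C_{B_1}+\eta)}{\det(C_B+\eta)}=-\frac12\log\det(1-Y\T Y).
\]
Since $\|Y\|\le L/(L+\eta)$, we have $\phi_B\le\frac12\|Y\|_F^2+c_{L,\eta}\Tr(Y\T Y)^2$. Both $Y$ and $Y'$ have bounded norm, so the triangle inequality in the Schatten $4$-norm gives $\Tr(Y\T Y)^2\le c_{K,L,\eta}(b^4|B|+\|X_B\|_F^2)$. Hence
\[
\phi_B\le I_B+c_{K,L,\eta}\|X_B\|_F^2+c_{K,L,\eta,\kappa}\,b^{5/2}|B| .
\]

\emph{Summation.} Sum over all blocks and levels. Both $\sum\phi_B$ and $\sum I_B$ telescope, and eq.~\eqref{eq:split} gives
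\[
-\tfrac12\log\det\Corr(C+\eta)\le\sum_is(m_i)-H(\nu)+\big(c_{K,L,\eta}\,\kappa+c_{K,L,\eta,\kappa}D^{-1/4}\big)N .
\]
Set $C'=S(C+\eta)S$, where $S$ is diagonal with $S_{ii}^2=C_{ii}/(C_{ii}+\eta)$. Then $(m,C')$ is admissible, $\|C'\|\le L+1$ and $\Corr C'=\Corr(C+\eta)$. Also $\|(1-S)C^{1/2}\|_F^2\le\eta N$, which gives $\|C'-C\|_1\le3\sqrt\eta N$. Choose $\eta$, then $\kappa$, then $D_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Use Proposition~\ref{prop:entropy} with $\eps\le1$, $L=1/\eps$ and $\kappa\le\eps$. The Gibbs variational principle bounds the log-partition function by
\[
\mathcal F(\nu)+2\eps N\le\Phi(m,C')+(3+K)\eps N .
\]
It remains to rename $\eps$ and $L$.
\end{proof}

\subsection{Building a state from single spins}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a small $\eps$. Take $L=1/\eps$, and take $\kappa\le\eps$ small enough for Proposition~\ref{prop:entropy} with $K^3$ in place of $K$. In this proof, constants $c$ without subscripts depend only on $K$ and $c_0$.

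For a block $B$ and a law $\nu$ on its spins, define
\[
\mathcal A_B(\nu)=H(\nu)-\tfrac12\EE_\nu(x-m_B)\T Q_B^{-1}(x-m_B)+\tfrac12|B|-\tfrac12\log\det Q_B-\sum_{i\in B}\sigma(m_i)-U(C(\nu)).
\]
Consider finite mixtures of laws $\nu$ with overall mean $m_B$, and denote by a bar the average over the components. Let $-\Delta_B$ be the maximum of $\overline{\mathcal A_B}$, which is attained by Carath\'eodory's theorem. Fix an optimal mixture and set
\[
\mathcal X_B=\overline{|m(\nu)-m_B|^2+\cH(C(\nu)-Q_B)} .
\]
The optimal value is a concave function of the prescribed mean, and $m_B$ is interior to the cube. So there is a Lagrange multiplier $h$ such that every component maximizes $\mathcal A_B(\nu)+h\cdot m(\nu)$. By eq.~\eqref{eq:inverse}, the matrix $Q_B^{-1}$ is $K^3$-spread. Lemma~\ref{lem:pure} and Proposition~\ref{prop:entropy} thus apply to every component.

\emph{A small deficit forces the right moments.} We claim that
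\begin{equation}\label{eq:coercive}
\mathcal X_B\le c\,\tilde\Delta_B,\qquad\text{where}\quad\tilde\Delta_B=\Delta_B+c\,\eps|B|+\sum_{i\in B}e_i .
\end{equation}
Let $(m',C')$ be the admissible pair attached to a component $\nu$. Then $\mathcal A_B(\nu)\le-\Xi_B(m',C')+c\eps|B|$. Since $\bar\delta=0$, eq.~\eqref{eq:stable} bounds $\overline{|\delta|^2}$ as claimed.

For the covariance, put $C''=C'+\Diag(\delta_i^2)$. Adding a nonnegative diagonal matrix increases $\det\Corr$, by Oppenheim's inequality. Hence
\[
\Xi_B(m',C')\ge\tfrac12\mathcal B(C'',Q_B)-\tfrac K2|\delta|^2-\sum_{i\in B}\big[s(m_i')-\tfrac12\log C_{ii}''-\sigma(m_i)\big].
\]
Now $C_{ii}''=1-m_i^2-2m_i\delta_i\ge(1-|m_i|)^2$, and $s$ is concave. So each bracket is at most $c\delta_i^2$ plus a term linear in $\delta_i$. Average over the components, and use eq.~\eqref{eq:H2} together with $\|C''-C(\nu)\|_1\le|\delta|^2+\eps|B|$. This proves eq.~\eqref{eq:coercive}.

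\emph{Joining two blocks.} Write $Q_0,Q_1,Q_{01}$ for the blocks of $Q_B$, and let $A=-(Q_B^{-1})_{01}$, so that $\|A\|\le K^3b$. The Schur complement formulas give
\[
(Q_B^{-1})_{00}\preceq Q_0^{-1}+AQ_1A\T,\qquad(Q_B^{-1})_{11}\preceq Q_1^{-1}+A\T Q_0A .
\]
With $Y=Q_0^{-1/2}Q_{01}Q_1^{-1/2}$ they also give $Q_0^{1/2}AQ_1^{1/2}=Y(1-Y\T Y)^{-1}$. Therefore
\[
\log\frac{\det Q_0\det Q_1}{\det Q_B}\ge\|Y\|_F^2\ge\Tr(A\T Q_0AQ_1)-cb^4|B| .
\]
Draw components independently from the optimal mixtures on $B_0$ and $B_1$, and couple them by Theorem~\ref{thm:weak}(b) with this $A$. The new mixture has mean $m_B$. The penalty $U$ is subadditive. The cross term between the two deviations of the means averages to zero, by independence. Consequently
\begin{align*}
-\Delta_B\ge{}&-\Delta_{B_0}-\Delta_{B_1}+\tfrac12\Tr\big[A\T\bar C_0A\bar C_1-A\T\bar C_0AQ_1-A\T Q_0A\bar C_1+A\T Q_0AQ_1\big]\\
&-cb^2(\mathcal X_{B_0}+\mathcal X_{B_1})-c_{K,L,\kappa}\,b^{5/2}|B| .
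\end{align*}
The trace equals $\Tr[A\T(\bar C_0-Q_0)A(\bar C_1-Q_1)]$. By eq.~\eqref{eq:H3} and the convexity of $\cH$, it is at least $-cb^2(\mathcal X_{B_0}+\mathcal X_{B_1})$. With eq.~\eqref{eq:coercive},
\[
\tilde\Delta_B\le(1+c/D)\big(\tilde\Delta_{B_0}+\tilde\Delta_{B_1}\big)+c_{K,L,\kappa}D^{-5/4}|B| .
\]

\emph{Iteration.} For a single site, the law of mean $m_i$ shows that $\Delta_{\{i\}}\le2\eps+c\,|Q_{ii}-1+m_i^2|$. After $D$ steps we get $\tilde\Delta_V\le c\eps N+o(N)$, and the same bound for $\mathcal X_V$.

Let $\mu=\bar\nu$ be the barycentre of the optimal mixture on $V$. Its mean is $m$, and eq.~\eqref{eq:H1} gives $\|C(\mu)-Q\|_1\le c\sqrt\eps N+o(N)$. By concavity of the entropy,
\[
H(\mu)\ge\sum_i\sigma(m_i)+\tfrac12\log\det Q+\tfrac12\Tr Q^{-1}\big(C(\mu)-Q\big)-\Delta_V .
\]
Letting $\eps\to0$ slowly along the sequence finishes the proof.
\end{proof}

\section{Weak coupling of two pure states}\label{sec:weak}

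We now prove Theorem~\ref{thm:weak}. Put $\hat A=A/\tau$. Let $\xi=(\xi_0,\xi_1)$ be a symmetric random vector with finitely many values and covariance
\[
\begin{pmatrix}1&\hat A\\ \hat A\T&1\end{pmatrix}\preceq2 .
\]
For instance, apply the square root of this matrix to a vector of independent signs. We take $T$ steps of size $\epsilon=\sqrt{\tau/T}$ and let $T\to\infty$ \emph{at fixed $n$}. In this section the errors $O(\epsilon^3)$ and $o(1)$ refer to that limit. They may depend on $n$, but are uniform over all laws on the cube.

Suppose that an auxiliary variable $W$ is revealed. Mark quantities computed under the conditional law with $+$, and let $\Delta m=(\Delta m_0,\Delta m_1)$ be the change of the mean of $(x,y)$. Then
\begin{equation}\label{eq:reveal}
C-\EE C^+=\EE\,\Delta m\,\Delta m\T,\qquad I-\EE I^+=I(x;W)+I(y;W)-I(x,y;W).
\end{equation}
If the total information revealed about $x$ is at most $3\tau n$, then eqs.~\eqref{eq:pure} and~\eqref{eq:H1} show that its conditional covariance satisfies
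\begin{equation}\label{eq:covstable}
\EE\|C_0^+-C_0\|_1\le c_{L,\kappa}\sqrt\tau\,n .
\end{equation}
The same holds for $y$.

\subsection{Construction of a coupling}

We start with part (b). At each step, draw a fresh copy of $\xi$. Multiply the current law of $x$ by $1+\epsilon\,\xi_0\cdot(x-m_0)$ and that of $y$ by $1+\epsilon\,\xi_1\cdot(y-m_1)$, where $m_0,m_1$ are the current means. After $T$ steps, sample $x$ and $y$ independently. Both laws are martingales, so this defines a coupling $\pi$ of $\nu_0$ and $\nu_1$.

Let $\pi_r$ be the law of $(x,y)$ given the first $r$ draws. Put $g_r=\langle\hat A,C_{01}(\pi_r)\rangle$ and $q_r=\Tr\hat A\T C_0(\pi_r)\hat AC_1(\pi_r)$. The next draw moves the means by $\epsilon C_0\xi_0$ and $\epsilon C_1\xi_1$, and $g_T=0$. So eq.~\eqref{eq:reveal} gives
\[
\EE g_r=\epsilon^2\sum_{r'=r}^{T-1}\EE q_{r'} .
\]
Given the first $r$ draws, the next one satisfies $I(x;\xi)=\frac{\epsilon^2}2\Tr C_0+O(\epsilon^3)$, and likewise for $y$. The Donsker--Varadhan inequality with the test function $\epsilon\,\xi\cdot(x-m_0,y-m_1)$ gives
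\[
I(x,y;\xi)\ge\epsilon^2(\Tr C_0+\Tr C_1)-\tfrac{\epsilon^2}2(\Tr C_0+\Tr C_1+2g_r)+O(\epsilon^3).
\]
Hence $I(\pi_r)-\EE[I(\pi_{r+1})\mid\pi_r]\le\epsilon^2g_r+O(\epsilon^3)$. Since $I(\pi_T)=0$,
\[
\tau g_0-I(\pi)\ge\epsilon^2\sum_{r<T}\big(\tau-(r+1)\epsilon^2\big)\EE q_r-o(1).
\]
Write $C_0(\pi_r)=C_0+X$ and $C_1(\pi_r)=C_1+Y$, where now $C_0,C_1$ are the initial covariances. Then $X,Y\succeq-L$. Expanding $q_r$, and dropping the term formed by the positive parts of $X$ and $Y$, we get
\[
q_r\ge q(\hat A)-2L\big(\|X\|_1+\|Y\|_1\big).
\]
The draws carry at most $\tau n/2+o(1)$ information about each of $x$ and $y$. Thus eq.~\eqref{eq:covstable} applies, and (b) follows.

\subsection{Optimality of the construction}

For part (a), we reveal information about an arbitrary coupling in a way that removes its correlations. We then compare the loss of correlation with the loss of mutual information. The difficulty is that conditioning may create large eigenvalues in the covariance. We remove them as they appear, working on one side at a time. Put $M=4L$.

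\paragraph{Purification}
Decompose the current law of $y$ into a finite mixture that maximizes the average of $H(\mu)+|m(\mu)|^2/(2M)$. Reveal the label $W$ of the component, generated from $y$ alone. Comparison with the trivial decomposition gives
\begin{equation}\label{eq:cheap}
I(x,y;W)=I(y;W)\le\EE|\Delta m_1|^2/(2M).
\end{equation}
Each component $\mu$ is $M$-subgaussian. Indeed, splitting off a small weight $t$ of a law $\mu'\ll\mu$ changes the functional by
\[
t\Big[\frac{|m(\mu')-m(\mu)|^2}{2M}-\KL(\mu'\|\mu)\Big]+O(t^2),
\]
and this cannot be positive. If $x$ was $M'$-subgaussian before the step, then eq.~\eqref{eq:reveal} gives
\begin{equation}\label{eq:dissip1}
I-\EE I^+=I(x;W)=:\mathfrak d\ge\EE|\Delta m_0|^2/(2M').
\end{equation}
Purification of $x$ is defined symmetrically.

\paragraph{Mixing}
Suppose that $y$ is $M$-subgaussian and $C_0\preceq2M$. Reveal a variable $\xi$ whose likelihood, relative to its original law, is $1+\epsilon\,\xi\cdot(x-m_0,y-m_1)$. Expanding the three informations in eq.~\eqref{eq:reveal} gives
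\[
I-\EE I^+=\epsilon^2\Big[\langle\hat A,C_{01}\rangle+\tfrac12\EE|\EE[x|y]-m_0|^2+\tfrac12\EE|\EE[y|x]-m_1|^2\Big]+O(\epsilon^3).
\]
Therefore
\begin{equation}\label{eq:dissip2}
I-\EE I^+\ge\epsilon^2\langle\hat A,C_{01}\rangle+\mathfrak d+O(\epsilon^3),\qquad\mathfrak d:=\epsilon^2\|C_{01}\|_F^2/(2M).
\end{equation}
The step reveals at most $\epsilon^2n+O(\epsilon^3)$ information about $(x,y)$. Since $\Delta m=\epsilon C\xi$,
\begin{equation}\label{eq:drift}
C_{01}-\EE C_{01}^+=\epsilon^2C_0\hat AC_1+\epsilon^2\big(C_0C_{01}+C_{01}C_1+C_{01}\hat A\T C_{01}\big).
\end{equation}
The last term has Frobenius norm at most $c_L\epsilon\sqrt{\mathfrak d}$.

After this step the law of $y$ has been multiplied by a function with values in $[\frac12,\frac32]$. It is therefore $cM$-subgaussian for an absolute constant $c$, by the equivalent definitions of subgaussian variables and centering \cite[Prop.~2.5.2, Lemma~2.6.8]{Ver18}.

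\paragraph{The protocol}
Start from $\pi$ and perform $T$ rounds. A round is one mixing step followed by alternating purifications of $x$ and of $y$, beginning with $x$. It ends after the first purification of $y$ that leaves $C_0\preceq2M$.

Each round ends almost surely. Indeed the conditional laws form a bounded martingale, so they converge, and $C_0\preceq M$ after every purification of $x$. At the end of a round the hypotheses for mixing hold again. Before each purification the other side is $cM$-subgaussian, so eq.~\eqref{eq:dissip1} always applies with $M'=cM$. All the quantities we follow are bounded continuous functions of the law, so their increments may be summed over the steps.

Denote by $C(r)$, $m(r)$ and $I(r)$ the values after $r$ rounds, and from now on by $C$ and $m$ the initial values.

\paragraph{The information budget}
Let $\mathcal J$ be the total information revealed about $(x,y)$. Let $\mathcal V=\EE|m(T)-m|^2$, which is also the sum of $\EE|\Delta m|^2$ over all steps. By eq.~\eqref{eq:cheap},
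\[
\mathcal J\le\tau n+\mathcal V/(2M)+o(1).
\]
Purity of the two initial marginals gives $\mathcal V\le4L\mathcal J=M\mathcal J$. For large $T$ we conclude that
\[
\mathcal J\le3\tau n,\qquad\mathcal V\le3M\tau n .
\]
In particular eq.~\eqref{eq:covstable} holds after every round.

\paragraph{The loss of correlation}
Let $\mathcal D$ be the expected sum of the $\mathfrak d$ over all steps. By eqs.~\eqref{eq:reveal} and~\eqref{eq:drift},
\[
C_{01}=\EE C_{01}(r)+P_r+X_r,\qquad P_r=\epsilon^2\sum_{r'<r}\EE\,C_0(r')\hat AC_1(r').
\]
Here $X_r$ collects the last term of eq.~\eqref{eq:drift} and the terms $\EE\,\Delta m_0\Delta m_1\T$ of the purifications. We have $\|P_r\|\le2M^2\tau$, and eq.~\eqref{eq:covstable} gives
\[
\langle\hat A,P_r\rangle\le r\epsilon^2\big(q(\hat A)+c_{L,\kappa}\sqrt\tau\,n\big).
\]
In a purification, the displacement of the other side is controlled by $\mathfrak d$, by eq.~\eqref{eq:dissip1}. Apply the Cauchy--Schwarz inequality over the steps and use the orthogonality of martingale increments. For any matrix $Y$ this gives
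\[
|\langle Y,X_r\rangle|\le c_L\sqrt{\mathcal D}\,\Big(\tau\|Y\|_F^2+\EE|Y\T(m_0(T)-m_0)|^2+\EE|Y(m_1(T)-m_1)|^2\Big)^{1/2}.
\]
For $Y=\hat A$ the parenthesis is at most $\tau n+\mathcal V$. For general $Y$ it is at most $(1+2L)\|Y\|_F^2$, because the covariance of $m_a(T)$ is at most $C_a\preceq L$. Thus
\[
|\langle\hat A,X_r\rangle|\le c_L\sqrt{\mathcal D\tau n},\qquad\|X_T\|_F^2\le c_L\mathcal D .
\]

\paragraph{The loss of mutual information}
Summing eqs.~\eqref{eq:dissip1} and~\eqref{eq:dissip2} over the steps, we obtain
\begin{align*}
I(\pi)&\ge\epsilon^2\sum_{r<T}\langle\hat A,\EE C_{01}(r)\rangle+\mathcal D+\EE I(T)-o(1)\\
&\ge\langle A,C_{01}\rangle-\tfrac12q(A)-c_{L,\kappa}\tau^{5/2}n-c_L\tau\sqrt{\mathcal D\tau n}+\mathcal D+\EE I(T)-o(1).
\end{align*}
Now $c_L\tau\sqrt{\mathcal D\tau n}\le\mathcal D/2+c_L^2\tau^3n/2$. By eq.~\eqref{eq:crude} and Jensen's inequality, $\EE I(T)\ge\|\EE C_{01}(T)\|_F^2/(4M^2)$. Hence
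\[
\|C_{01}-P_T\|_F^2\le2\|\EE C_{01}(T)\|_F^2+2\|X_T\|_F^2\le c_L\big(\EE I(T)+\mathcal D/2\big).
\]
Take $T$ so large that the term $o(1)$ is below $\tau^{5/2}n$. This proves (a) with $P=P_T$, and completes the proof of Theorem~\ref{thm:weak}. \qed

\appendix
\section{Some matrix inequalities}\label{app}

\paragraph{Inverses and cuts}
Let $S_k=\Diag((-1)^{z_k})$. For symmetric $X$ we have $\|[S_k,X]\|=2\|X^{(k)}\|$. If $X$ is invertible then $[S_k,X^{-1}]=-X^{-1}[S_k,X]X^{-1}$. Hence
\begin{equation}\label{eq:inverse}
\|(X^{-1})^{(k)}\|\le\|X^{-1}\|^2\,\|X^{(k)}\| .
\end{equation}

\paragraph{The function $\cH$}
By its definition, $\cH$ is convex. For symmetric $n\times n$ matrices $X,Y$ and any matrix $S$, the definition also gives
\begin{equation}\label{eq:H1}
\begin{gathered}
\|X\|_1\le\sqrt{n\cH(X)}+\cH(X),\qquad\cH(X+Y)\le\cH(X)+\|Y\|_1,\\
\cH(SXS\T)\le\max(1,\|S\|^4)\,\cH(X).
\end{gathered}
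\end{equation}
Taking diagonal parts in an eigenbasis of $X$ decreases both norms in the definition. So $\cH(X)=\sum_j\mathfrak h(\lambda_j(X))$, where $\mathfrak h(u)=u^2$ for $|u|\le\frac12$ and $\mathfrak h(u)=|u|-\frac14$ otherwise.

For positive definite $X,Y$, let $\mathcal B(X,Y)=\Tr Y^{-1}X-\log\det Y^{-1}X-n$. Apply $u-\log(1+u)\ge\mathfrak h(u)/4$ to the eigenvalues of $Y^{-1/2}(X-Y)Y^{-1/2}$. With eq.~\eqref{eq:H1}, this gives
\begin{equation}\label{eq:H2}
\mathcal B(X,Y)\ge\frac{\cH(X-Y)}{4K^2}\qquad\text{if }Y\preceq K\text{ and }K\ge1 .
\end{equation}

Finally, if $X\succeq-K$ and $Y\succeq-K$, then
\begin{equation}\label{eq:H3}
\Tr(A\T XAY)\ge-c_K\|A\|^2\big(\cH(X)+\cH(Y)\big).
\end{equation}
To see this, split $X$ and $Y$ into positive and negative parts. Only the two mixed terms are negative. Bound them by von Neumann's trace inequality, and use $uw\le c_K(\mathfrak h(u)+\mathfrak h(w))$ for $u\ge0$ and $0\le w\le K$.

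\end{document}
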